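# The Cost of Bluffing in a Repeated Interference Game with Two-Sided Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Adlakha, Johari and Goldsmith showed that a primary user can keep a myopic secondary user out of its band for all but a bounded number of periods. It does so by threatening to spread its power even when sharing would give it a higher rate. Their primary user knows the interference it causes. We determine what it costs to remove that knowledge.

We study their $T$-period share-or-spread game when each cross gain is known only to the user it affects. The gains are independent and atomless, and the gain at the secondary's receiver exceeds $1/2$. The primary may prefer either action, and the secondary may or may not be deterrable, each with positive probability. Suppose that the secondary's gain has a positive continuous density at the deterrence threshold. Then in *every* equilibrium, a primary who prefers sharing falls short of its commitment payoff by $\Omega(\sqrt T)$. This order is attained in every *regular* equilibrium, meaning one in which primaries who prefer spreading always spread. Such equilibria exist for all $T$. Other gain distributions give every exponent in $(0,1)$.

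If the primary's gain also has interval support, we find the exact limit of all regular equilibria. A primary who prefers sharing and meets an undeterrable secondary spreads for $(\tau+o(1))\sqrt T$ periods, with $\tau$ given by an explicit integral. Both users would be better off sharing in each of these periods.

## 1 Introduction

Devices that share spectrum without a common protocol seldom know how much interference they cause. A receiver can measure the interference it suffers, but a competitor has little reason to report such a measurement truthfully. Game-theoretic models of spectrum sharing with known gains [8] have therefore been extended to private gains [1, 13].

In [1], Adlakha, Johari and Goldsmith found that private gains create reputation effects. In each period a myopic secondary user decides whether to enter the band of a primary user. The primary responds to entry by sharing the band or by spreading its power over all of it. A primary that suffers little interference prefers to spread, and one that suffers more can imitate it. Following Kreps and Wilson [11], the authors conclude that this bluff deters entry except in a final stretch whose length does not depend on the horizon $T$.

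That analysis assumes that the primary knows the gain from its transmitter to the secondary's receiver. In particular, the primary knows whether the secondary can be deterred at all. An appendix of [1] drops this assumption for a single period, but the repeated game is not treated there. We show that the bounded cost of deterrence does not extend to it.

In Section 2 we define the game and the primary's *loss*, which is its shortfall from the payoff it could obtain with both commitment power and knowledge of the secondary's gain. Throughout, the gains are independent and atomless, the secondary's incident gain exceeds $1/2$, and each kind of primary and secondary has positive probability. With commitment alone, the loss is $O(1)$. With knowledge alone, it is $O(\log T)$ on average over a smooth prior, provided the equilibrium is *regular*. This means that, as in [1], primaries who prefer spreading always spread.

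In Section 3 we prove our main lower bound. If the secondary's gain has a positive continuous density at the deterrence threshold, a primary who prefers sharing loses $\Omega(\sqrt T)$ in every equilibrium, regular or not. The reason is as follows. When sharing has probability $\eta$, a mass of order $\eta$ of deterrable secondaries enters, and accommodating them costs order $\eta T$. To keep that probability below $\eta$, bluffing primaries must give up slowly, which takes order $1/\eta$ periods of costly spreading. We prove a matching upper bound for regular equilibria. Both bounds extend to arbitrary atomless priors.

In Section 4 we solve the regular equilibria asymptotically under smooth priors. We obtain the leading constants of the loss and of the duration of the bluff.

We close with the related work on reputation. The entry model comes from [11] and from Milgrom and Roberts [12], whose entrants have private types drawn independently for each entrant. Our secondary keeps one private type throughout, so the primary learns about it. Our upper bound uses the counting argument of Fudenberg and Levine [9]. Two-sided uncertainty is known to produce a war of attrition between two forward-looking players [11, 2, 4]. The description of such contests by cutoff types and indifference conditions, which we use in Section 4, is standard [10]. Here one side is myopic, and this is what produces the square-root scale.

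More recent papers study a patient player with a privately known payoff [14], uncertain monitoring [5], and the finite chain-store game with public signals [6]. The authors of [3] ask whether an uninformed player can reach its Stackelberg value, in limiting average payoff, against a patient opponent. See [7] for general background. To our knowledge, the lower bound and the limit law proved here are new.

## 2 A Repeated Game with Two-Sided Uncertainty

In this section we recall the stage game of [1], define equilibrium in the repeated game, and record two benchmarks.

### 2.1 Preliminaries

There are two subchannels with noise level $N_0$. Each user has power $P$ and direct gain $1$. The primary (user 1) suffers interference through the gain $g_{21}$, and the secondary (user 2) through $g_{12}$.

The secondary either stays out ($X$) or enters at a cost $kP$. After entry, the primary either shares ($SH$), by using one subchannel, or spreads ($SP$), by using both equally. The secondary then chooses between the same two actions. When $g_{12}>1/2$, its best response is to copy the primary's action, taking the free subchannel in the case of sharing [1, Lemma 4]. A period therefore has one of three outcomes, $X$, $SH$ or $SP$. The corresponding rates of an active user with incident gain $g$ are

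$$
\Pi_0=\log\Big(1+\frac{P}{2N_0}\Big),\qquad
\Pi^{\rm share}=\frac12\log\Big(1+\frac P{N_0}\Big),\qquad
\Pi^{\rm spread}(g)=\log\Big(1+\frac{P/2}{N_0+gP/2}\Big).
$$

The function $\Pi^{\rm spread}$ has a negative derivative and starts at $\Pi_0>\Pi^{\rm share}$. It equals $\Pi^{\rm share}$ at a point $g^*<1/2$ [1, Section 3].

It is convenient to replace the gains by the types

$$
c=\frac{\Pi^{\rm share}-\Pi^{\rm spread}(g_{21})}{\Pi_0-\Pi^{\rm share}},\qquad
\theta=\frac{kP-\Pi^{\rm spread}(g_{12})}{\Pi^{\rm share}-\Pi^{\rm spread}(g_{12})}.
$$

Up to positive affine transformations, the payoffs in one period are as follows.

| Outcome | Primary | Secondary |
|---|---|---|
| $X$ | $1$ | $0$ |
| $SH$ | $0$ | $1-\theta$ |
| $SP$ | $-c$ | $-\theta$ |

We call the primary *high-gain* if $c>0$, that is, if $g_{21}>g^*$, and *low-gain* if $c<0$. A secondary that expects sharing with probability $h$ earns $h-\theta$ by entering. We call it *tough* if $\theta<0$ and *deterrable* if $\theta>0$. The boundary between these cases is the gain $\tilde g_{12}$ that solves $\Pi^{\rm spread}(\tilde g_{12})=kP$.

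The following assumption is in force for the whole paper.

**Assumption 1.** *The gains $g_{12}>1/2$ and $g_{21}>0$ are independent and have atomless, commonly known distributions. The primary observes only $g_{21}$, and the secondary observes only $g_{12}$. Both $\rho=\mathbb P(c<0)$ and $\sigma=\mathbb P(\theta<0)$ lie in $(0,1)$.*

Both types are bounded, and $c>-1$. Since $\sigma>0$, we have $kP<\Pi^{\rm share}$, and hence $\theta<1$. Let $F$ and $G$ be the distribution functions of $c$ and $\theta$. They are continuous, with $F(0)=\rho$ and $G(0)=\sigma$. Let $\bar c>0$ be the largest point in the support of $c$, and put $L=\ln(1/\rho)$.

### 2.2 Strategies and Equilibrium

The gains are drawn once, and the stage game is played in periods $t=1,\dots,T$, numbered chronologically. As in [1], the primary maximizes its total payoff. The secondary remembers the past but maximizes its current payoff.

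A *history* $x$ is a string of past outcomes. A *plan* for the primary specifies a response to entry after each history. A strategy of the primary assigns a distribution over plans to each type $c$. A strategy of the secondary assigns an entry probability to each type $\theta$ and each history.

Let $\pi(x)$ be the probability, over the primary's type and randomization, that its plan agrees with all the responses recorded in $x$. If $\pi(x)>0$, define

$$
h(x)=\frac{\pi(x,SH)}{\pi(x)}.
$$

Since the types are independent, $h(x)$ is the probability that every secondary assigns to sharing after $x$. An *equilibrium* is a pair of strategies with the following properties.

1. Each type of primary uses only plans that maximize its expected total payoff.
2. If $\pi(x)>0$, the secondary enters after $x$ when $\theta<h(x)$ and stays out when $\theta>h(x)$. A tough secondary, for which entry is strictly dominant, enters after every history.

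Nothing is required of deterrable secondaries when $\pi(x)=0$. The definition thus covers all sequential equilibria, whatever their beliefs after unexpected actions. An equilibrium is *regular* if low-gain primaries spread after every history.

**Proposition 1.** *Under Assumption 1, a regular equilibrium exists for every $T$. It can be chosen so that both users act optimally after every history, given beliefs that follow Bayes' rule whenever it applies.*

The proof is in the appendix.

### 2.3 The Loss and Two Benchmarks

A high-gain primary earns at most $0$ against a tough secondary and at most $T$ against a deterrable one. It would attain both values if it knew $\theta$ and could commit to a plan. For $c>0$ we therefore define the *loss* in a given equilibrium as

$$
\ell_T(c)=(1-\sigma)T-\big(\text{maximal expected payoff of type }c\big).
$$

For a given plan, let $A$ be the expected number of periods in which a deterrable secondary enters. Let $B$ be the expected number of periods with outcome $SP$. Both expectations are unconditional, and neither depends on $c$. The plan earns $(1-\sigma)T-A-cB$, so

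$$
\ell_T(c)=\min_{\text{plans}}\,(A+cB). \tag{1}
$$

Since $A,B\ge0$, the loss is continuous and nondecreasing in $c$, and

$$
\ell_T(c)\ge (c/\bar c)\,\ell_T(\bar c)\qquad\text{for }0<c\le\bar c. \tag{2}
$$

The next lemma is the argument of [9], specialized to our game.

**Lemma 1.** *In a regular equilibrium, if the primary spreads against every entry, then a secondary with $\theta>0$ enters at most $L/\theta$ times.*

*Proof.* Along such a play $\pi\ge\rho$, by regularity. Staying out does not change $\pi$. Entry after $x$ requires $h(x)\ge\theta$, and the ensuing $SP$ multiplies $\pi$ by $1-h(x)\le\exp(-\theta)$. After $m$ entries we thus have $\rho\le\exp(-m\theta)$. ∎

*Knowledge without commitment.* Suppose that the primary knows $\theta$, as in [1]. It loses nothing against a tough secondary, with which it shares from the start. Lemma 1 holds separately for each $\theta>0$, so in a regular equilibrium the loss against that type is at most $(1+c)\min\{T,L/\theta\}$. If $\theta$ has a bounded density just above $0$, then

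$$
\mathbb E\big[\min\{T,L/\theta\}\,;\ \theta>0\big]=O(\log T), \tag{3}
$$

and so the average loss is $O(\log T)$.

*Commitment without knowledge.* Suppose instead that the primary can commit to the following plan. It spreads in period 1. If the secondary entered in that period, it shares thereafter, and otherwise it spreads against every later entry. No deterrable secondary ever enters, and the loss is $\sigma c$.

Either advantage alone therefore keeps the loss small. In the rest of the paper the primary has neither.

## 3 A Lower Bound for All Equilibria

In this section we determine the order of the loss. It depends on how much probability lies just above the deterrence threshold. Let $n_T>0$ be the solution of

$$
n=T\,\big(G(1/n)-\sigma\big). \tag{4}
$$

The right side is continuous and nonincreasing in $n$, and it is positive for small $n$. The solution therefore exists and is unique.

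### 3.1 When a Bluff Pays

The *path* of a plan is the sequence of histories $x_1,\dots,x_T$ that it generates against a secondary that always enters. Here $x_t$ is the history before period $t$. There are finitely many histories, so with probability one the primary's plan has $\pi(x_t)>0$ along its entire path.

**Lemma 2.** *Fix any equilibrium. Consider a plan that is optimal for some $c>0$ and has $\pi>0$ along its path. If it spreads at $x_t$, then $h(x_j)<h(x_t)$ for some $j>t$.*

*Proof.* Suppose not. Consider the event that the secondary enters in each of the periods $1,\dots,t$. It has probability at least $\sigma>0$. On this event $\theta\le h(x_t)$, and the inequality is almost surely strict. The secondary then enters in all later periods as well, so the plan earns at most $-c$ from period $t$ on.

Change the plan so that it shares at $x_t$ and at every history extending $(x_t,SH)$. On the same event it now earns at least $0$ from period $t$ on. Outside that event nothing changes. This contradicts optimality. ∎

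### 3.2 The Order of the Loss

Our main result is the following.

**Theorem 3.** *Suppose Assumption 1 holds. Fix $a\in(0,\bar c)$ and let $q=1-F(a)>0$. For every $T$ and every $c\in(0,\bar c]$:*

*(i) in every equilibrium,*
$$
\ell_T(c)\ \ge\ \frac c{\bar c}\,\min\big\{n_T,\ \sigma a\,(q\,n_T-1)\big\};
$$

*(ii) in every regular equilibrium,*
$$
\ell_T(c)\ \le\ \big(1+(1+c)L\big)\,n_T .
$$

*Proof.* Write $n=n_T$.

(i) Call a history *calm* if it contains no $X$, has $\pi(x)>0$, and satisfies $h(x)\le1/n$. For $j\ge1$, let $\mathcal C_j$ be the set of calm histories with exactly $j-1$ calm proper prefixes. The path of the primary's plan passes through a calm history $x$ with probability $\pi(x)$, and it meets $\mathcal C_j$ at most once. Hence the probability that the plan shares at the $j$th calm history on its path is

$$
\sum_{x\in\mathcal C_j}\pi(x)h(x)\ \le\ \frac1n\sum_{x\in\mathcal C_j}\pi(x)\ \le\ \frac1n .
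$$

Put $M=\lceil qn\rceil-1$. The probability that the plan shares at one of the first $M$ calm histories on its path is at most $M/n$, which is less than $q=\mathbb P(c\ge a)$. So some type $c'\in[a,\bar c]$ has an optimal plan, with $\pi>0$ along its path, that shares at none of its first $M$ calm histories. We consider two cases for this plan.

First suppose that its path has no calm history. Then every secondary with $0<\theta\le1/n$ enters in all $T$ periods. By (4), $A\ge T(G(1/n)-\sigma)=n$.

Next suppose that its path has a calm history. By Lemma 2, the plan shares at the last one. That history is therefore not among the first $M$, and the plan spreads at least $M$ times along its path. A tough secondary follows this path, so $B\ge\sigma M$.

In both cases $\ell_T(c')=A+c'B\ge\min\{n,\sigma aM\}$. The claim follows from $M\ge qn-1$, the inequality $\ell_T(\bar c)\ge\ell_T(c')$, and (2).

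(ii) Let $m=\lfloor Ln\rfloor$. Consider the plan that spreads against the first $m$ entries and shares against all later ones. It agrees with always spreading until an $(m+1)$st entry occurs. By Lemma 1, a secondary with $\theta>1/n$ never makes that entry. Thus $A\le m+T(G(1/n)-\sigma)=m+n$ and $B\le m$. Now apply (1). ∎

**Corollary 1.** *Suppose Assumption 1 holds, and fix $c\in(0,\bar c]$.*

*(a) If $g_{12}$ has a positive continuous density near $\tilde g_{12}$, then $\ell_T(c)=\Omega(\sqrt T)$ in all equilibria, and $\ell_T(c)=\Theta(\sqrt T)$ in regular equilibria.*

*(b) More generally, suppose that $G(y)-\sigma=\Theta(y^\alpha)$ as $y\downarrow0$, for some $\alpha>0$. Then the same statements hold with $T^{1/(1+\alpha)}$ in place of $\sqrt T$.*

*(c) There is a sequence of equilibria with bounded loss as $T\to\infty$ if and only if $\mathbb P(\tilde g_{12}<g_{12}<\tilde g_{12}+\varepsilon)=0$ for some $\varepsilon>0$.*

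*Proof.* Under the hypothesis of (b), equation (4) gives $n_T=\Theta(T^{1/(1+\alpha)})$. The type $\theta$ is a smooth function of $g_{12}$ with positive derivative, so (a) is the case $\alpha=1$.

For (c), suppose first that $G(y)=\sigma$ for some $y>0$. Then $n_T\le1/y$, and we apply Proposition 1 and Theorem 3(ii). Otherwise (4) forces $n_T\to\infty$, and we apply Theorem 3(i). ∎

Part (c) marks the limit of the conclusion in [1]. Without knowledge of $g_{12}$, deterrence can have bounded cost only when the prior excludes secondaries that are barely deterrable.

## 4 The Duration of the Bluff

Theorem 3 bounds payoffs but does not describe play. In this section we find how long a high-gain primary bluffs in a regular equilibrium. We need a smoothness condition.

**Assumption 2.** *$F$ is strictly increasing on $[0,\bar c]$. On some interval $[0,\theta_0]$, $G$ has a continuous density, whose value at $0$ is $f>0$.*

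Given Assumption 1, this holds if the support of $g_{21}$ is an interval and $g_{12}$ has a positive continuous density near $\tilde g_{12}$. For example, take $P/N_0=8$ and $kP=\log(9/5)$, so that $g^*=1/4$ and $\tilde g_{12}=1$. Both assumptions hold when $g_{21}$ is uniform on $(0,1)$ and $g_{12}$ is independently uniform on $(1/2,3/2)$.

### 4.1 The Structure of Regular Equilibria

Fix a regular equilibrium, and let $SP^{t-1}$ be the history consisting of $t-1$ outcomes $SP$. Define

$$
R_t=\pi(SP^{t-1}),\qquad h_t=h(SP^{t-1}),\qquad S_t=G\Big(\min_{j\le t}h_j\Big),\qquad S_0=1 .
$$

Then $R_{t+1}=R_t(1-h_t)\ge\rho$. The number $S_t\ge\sigma$ is the probability that the secondary enters in each of the periods $1,\dots,t$ when the primary keeps spreading. Define $c_t\in[0,\bar c]$ by $F(c_t)=R_t$.

If $S_t<S_{t-1}$, let $V_t(c)$ be the largest expected payoff of type $c$ over periods $t,\dots,T$, conditional on the history $(SP^{t-1},X)$. Otherwise set $V_t(c)=1$. For $c\ge0$, the function $V_t$ is continuous and nonincreasing, and $1\le V_t\le T$. Finally, for $1\le N\le T$ put

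$$
U(c,N)=\sum_{t=1}^N(S_{t-1}-S_t)V_t(c)-c\sum_{t=1}^{N-1}S_t . \tag{5}
$$

**Proposition 2.** *Suppose Assumptions 1 and 2 hold. In every regular equilibrium,*

$$
h_1>h_2>\dots>h_T>0,\qquad \bar c=c_1>c_2>\dots>c_{T+1}=0 .
$$

*For $c\in(0,\bar c]$, let $N_T(c)$ be the period $t$ with $c_{t+1}<c\le c_t$. Against a secondary that always enters, a high-gain primary almost surely spreads before period $N_T(c)$ and shares from that period on. The maximal expected payoff of type $c$ is $U(c,N_T(c))$. Moreover, for $1\le t<T$,*

$$
\big(G(h_t)-G(h_{t+1})\big)\,V_{t+1}(c_{t+1})=c_{t+1}\,G(h_t). \tag{6}
$$

*Proof.* We first show that sharing ends the contest. Suppose that some history $y$ contains $SH$ but no $X$, and has $\pi(y)>0$ and $h(y)<1$. Take a longest such history. By regularity, no low-gain primary is consistent with $y$, so a positive mass of high-gain primaries spreads there. Lemma 2 then gives a longer history with the same properties, which is a contradiction. Hence $h=1$ after the first $SH$ on almost every path. Since $\theta<1$, every secondary enters from then on, and the primary shares.

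Let $N$ be the first period in which the primary's plan shares along its path. By Lemma 2 with $t=T$, a high-gain primary almost surely has $N\le T$. Thus $R_{T+1}=\rho$ and $c_{T+1}=0$.

By the first paragraph, such a primary earns at most $U(c,N)$. On the other hand, it can earn at least $U(c,N')$ for any $N'$. To do so, it spreads against uninterrupted entry before period $N'$, shares from then on, and continues optimally if the secondary stays out in one of the first $N'$ periods. So $N$ almost surely maximizes $U(c,\cdot)$. The maximal payoff equals $\max_NU(c,N)$ for almost every $c\in(0,\bar c]$, and hence for every such $c$ by continuity.

The increment

$$
D_t(c)=U(c,t+1)-U(c,t)=(S_t-S_{t+1})V_{t+1}(c)-cS_t
$$

is continuous and strictly decreasing in $c$. Consequently, if $c<c'$, every maximizer for $c$ is at least as large as every maximizer for $c'$. The probability of spreading in all of the first $t-1$ periods is $R_t=F(c_t)$. It follows that, almost surely, $N=t$ exactly when $c_{t+1}<c\le c_t$. By continuity, $N_T(c)$ is a maximizer for every $c\in(0,\bar c]$.

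Suppose that $t\ge2$ and $h_t>0$. Then $t$ is a maximizer for some $c>0$, so $D_{t-1}(c)\ge0$. This forces $S_t<S_{t-1}$, and therefore $h_t<\min_{j<t}h_j$. Let $m$ be the last period with $h_m>0$, which exists because $R_{T+1}<1$. We have shown that $h_1>\dots>h_m>0$.

If $m<T$, then $c_{m+1}=0$ and $S_{m+1}=\sigma<G(h_m)=S_m$. Since $V_{m+1}\ge1$, we get $D_m(c)>0$ for small $c>0$. But $m$ is a maximizer for those types. This contradiction shows that $m=T$.

Both chains of inequalities follow, and $S_t=G(h_t)$. For $t<T$, types just above $c_{t+1}$ have $D_t\le0$, and types just below it have $D_t\ge0$. Thus $D_t(c_{t+1})=0$, which is (6). ∎

### 4.2 The Limit Law

Equation (6) involves play after the secondary stays out, which we have not determined. Lemma 1 controls that play well enough for all regular equilibria to have the same limit. For $0<c\le\bar c$, define

$$
I(c)=\int_0^c y\,\frac{dF(y)}{F(y)},\qquad
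\tau(c)=\sqrt{\frac f{2\sigma}}\int_c^{\bar c}\frac{dF(y)}{F(y)\sqrt{I(y)}} .
$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Along any sequence of regular equilibria with $T\to\infty$, and for every fixed $c\in(0,\bar c]$,*

$$
\frac{N_T(c)}{\sqrt T}\to\tau(c),\qquad
\frac{\ell_T(c)}{\sqrt T}\to\sigma c\,\tau(c)+\sqrt{2\sigma f\,I(c)} .
$$

*Proof.* All error terms below are uniform in the equilibrium and in the period, over the stated ranges.

*Step 1: sharing is rare.* Type $\bar c$ has $N_T(\bar c)=1$, so it earns at most $(1-G(h_1))T$. By Theorem 3(ii),

$$
T\big(G(h_1)-\sigma\big)\le\ell_T(\bar c)=O(\sqrt T).
$$

Since $f>0$, this gives $h_t\le h_1=O(T^{-1/2})$. Also $\sum_th_t\le-\sum_t\ln(1-h_t)=L$. As the $h_t$ decrease, we obtain $h_t\le L/t$.

*Step 2: a departure is worth almost $T$.* We claim that

$$
V_{t+1}(c_{t+1})=(1-o(1))\,T\qquad\text{whenever } t<T \text{ and } h_t\ge T^{-2/3}. \tag{7}
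$$

For such $t$, Step 1 gives $t\le LT^{2/3}$. Given the history $(SP^t,X)$, the type $\theta$ has the law $G$ conditioned on $(h_{t+1},h_t)$. By Lemma 1, spreading against every later entry earns at least

$$
T-t-(1+\bar c)\,\mathbb E\big[\min\{T,L/\theta\}\,\big|\,h_{t+1}<\theta<h_t\big].
$$

For large $T$, the conditional density of $\theta$ is at most twice the uniform density on that interval. The function $\min\{T,L/\theta\}$ is nonincreasing, so its uniform average over $(h_{t+1},h_t)$ is at most its uniform average over $(0,h_t)$. The latter is $O(h_t^{-1}\log T)=o(T)$. This proves (7).

*Step 3: the rate of sharing.* Put $u_t=-\ln R_t$. These points partition $[0,L]$, with $u_1=0$, $u_{T+1}=L$, and

$$
u_{t+1}-u_t=(1+o(1))\,h_t=O(T^{-1/2}). \tag{8}
$$

Let $\gamma:[0,L]\to[0,\bar c]$ be the continuous decreasing function defined by $F(\gamma(u))=\exp(-u)$. Then $c_t=\gamma(u_t)$. Put $J(u)=\int_u^L\gamma(v)\,dv$. We claim that

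$$
Th_t^2=\frac{2\sigma}f\,J(u_t)+o(1)\qquad\text{for }1\le t\le T. \tag{9}
$$

By Step 1 and Assumption 2,

$$
G(h_t)=(1+o(1))\sigma,\qquad G(h_t)-G(h_{t+1})=(1+o(1))f\,(h_t-h_{t+1}).
$$

Substitute these estimates in (6), multiply by $T(h_t+h_{t+1})$, and use (8). For $t<T$ we obtain

$$
T\big(h_t^2-h_{t+1}^2\big)=(1+o(1))\,\frac\sigma f\cdot\frac T{V_{t+1}(c_{t+1})}\cdot\gamma(u_{t+1})\,(u_{t+2}-u_t). \tag{10}
$$

Splitting $u_{t+2}-u_t$ at $u_{t+1}$ gives two Riemann sums. Since $\gamma$ is uniformly continuous, for $1\le i\le j\le T$ we have

$$
\sum_{t=i}^{j-1}\gamma(u_{t+1})(u_{t+2}-u_t)=2\big(J(u_i)-J(u_j)\big)+o(1). \tag{11}
$$

Let $m$ be the first period with $h_m<T^{-2/3}$. It exists for large $T$, because $h_T\le L/T$. Sum (10) over $m\le t<T$, using (11), the bound $V_{t+1}\le T$, and $J(u_T)=o(1)$. This yields

$$
T^{-1/3}>Th_m^2\ge\frac{2\sigma}f\,J(u_m)-o(1).
$$

Thus $Th_m^2$ and $J(u_m)$ are both $o(1)$. By monotonicity, (9) holds for all $t\ge m$. For a period $i<m$, sum (10) over $i\le t<m$. Estimate (7) applies to every term, and (11) gives (9) at $i$.

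*Step 4: the duration.* Fix $c\in(0,\bar c]$. Write $N=N_T(c)$ and $u=-\ln F(c)<L$, so that $u_N\le u<u_{N+1}$. For $t\le N$ we have $J(u_t)\ge J(u)>0$. Hence (9) gives

$$
\sqrt T\,h_t=(1+o(1))\sqrt{2\sigma J(u_t)/f}\qquad\text{for }t\le N. \tag{12}
$$

By (8) and (12),

$$
\frac N{\sqrt T}=(1+o(1))\sum_{t=1}^N\frac{u_{t+1}-u_t}{\sqrt T\,h_t}
\ \longrightarrow\ \sqrt{\frac f{2\sigma}}\int_0^u\frac{dv}{\sqrt{J(v)}} .
$$

Under the substitution $v=-\ln F(y)$ we have $J(v)=I(y)$, so this limit is $\tau(c)$.

*Step 5: the loss.* By Proposition 2 and (5),

$$
\ell_T(c)=\sum_{t=1}^N(S_{t-1}-S_t)\big(T-V_t(c)\big)+T(S_N-\sigma)+c\sum_{t=1}^{N-1}S_t .
$$

To bound the first sum, consider the plan that always spreads. After the history $(SP^{t-1},X)$, it shows that $T-V_t(c)$ is at most $1+c$ times the conditional expectation of the total number of entries, counting the first $t-1$. By Lemma 1 and (3), the first sum is therefore between $0$ and $O(\log T)$.

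By (12), the second term is

$$
(1+o(1))\,Tfh_N=(1+o(1))\sqrt{2\sigma f\,I(c)\,T}.
$$

By Steps 1 and 4, the third term is $(\sigma c\,\tau(c)+o(1))\sqrt T$. Adding the three terms completes the proof. ∎

For example, if $F(c)=\rho^{1-c/\bar c}$ on $[0,\bar c]$, then $I(c)=Lc^2/(2\bar c)$, and

$$
\frac{N_T(c)}{\sqrt T}\to\sqrt{\frac{fL}{\sigma\bar c}}\;\ln\frac{\bar c}c,\qquad
\frac{\ell_T(c)}{\sqrt T}\to\sqrt{\frac{\sigma fL}{\bar c}}\;c\Big(1+\ln\frac{\bar c}c\Big).
$$

Theorem 4 exhibits an inefficiency that is absent when the primary knows $g_{12}$. With probability $\sigma(1-\rho)$, a high-gain primary meets a tough secondary. In the model of [1], these two users share from the first period. Here they both spread for $(\tau(c)+o(1))\sqrt T$ periods, and $\tau(c)>0$ for every $c\in(0,\bar c)$. Both cross gains exceed $g^*$, so in each of these periods both users get a strictly lower rate than sharing would give them.

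The primary is almost sure from the outset that its bluff will fail. After the first entry, it assigns probability $\sigma/G(h_1)=1-O(T^{-1/2})$ to a tough secondary. It continues because a chance of order $1/T$ of clearing the band is enough to pay for one more period of spreading.

## 5 Conclusion

We have determined how far the reputation result of [1] extends when neither user knows the interference it causes. Under Assumption 1, deterrence can have bounded cost exactly when the prior on the secondary's gain has a gap just above the deterrence threshold. With a positive continuous density there, a high-gain primary loses $\Omega(\sqrt T)$ in every equilibrium, and regular equilibria attain this order. Under Assumption 2, all regular equilibria have the same leading-order loss and duration of bluffing.

Our proofs use the myopic secondary and the share-or-spread actions of [1], together with the condition $g_{12}>1/2$. We have not treated a forward-looking secondary, and we prove no upper bound for equilibria that are not regular.

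## Appendix: Existence of a Regular Equilibrium

*Proof of Proposition 1.* We first fix play after any history that contains $SH$. There the secondary believes that $c>0$ and enters, a high-gain primary shares, and a low-gain primary spreads. These actions are optimal. It remains to define play on the finite set $\mathcal H$ of histories of length less than $T$ that contain no $SH$.

*The primary.* Let $\lambda\in[0,1]^{\mathcal H}$ list the probabilities that the primary assigns to entry. For $c\ge0$, set $W(x,c)=0$ on histories of length $T$, and define recursively

$$
W(x,c)=(1-\lambda(x))\big(1+W((x,X),c)\big)+\lambda(x)\max\big\{0,\ W((x,SP),c)-c\big\}.
$$

This is the value of type $c$ after $x$. It is nonnegative, bounded, continuous in $(\lambda,c)$, and nonincreasing in $c$. So the equation $z=W((x,SP),z)$ has a unique solution $z(x)\ge0$, which is continuous in $\lambda$.

Let the primary spread after $x$ if and only if $c\le z(x)$. For $c\ge0$ this is optimal by construction. It is also optimal for $c<0$. Indeed, always spreading earns at least $-c>0$ in each remaining period, because $-c<1$. Sharing earns $0$ now and at most $-c$ in each later period.

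Under this strategy, $\pi(x)$ is the minimum of $F(z(y))$ over the prefixes $y$ of $x$ that are followed by $SP$, or $1$ if there are none. Thus $\pi(x)\ge\rho$. The sharing probabilities $h(x)=1-\pi(x,SP)/\pi(x)$ therefore form a continuous function $h=\Psi(\lambda)$.

*The secondary.* Fix $\delta\in(0,1/2)$. Given $h\in[0,1]^{\mathcal H}$, let the secondary enter after $x$ with probability $1-\delta$ if $\theta<h(x)$, and with probability $\delta$ otherwise. Every sequence of entry decisions then has probability at least $\delta^T$. Bayes' rule gives the conditional entry probabilities $\lambda=\Lambda_\delta(h)$, and $\Lambda_\delta$ is continuous because $G$ is. By Brouwer's theorem, $\Psi\circ\Lambda_\delta$ has a fixed point $h^\delta$. Put $\lambda^\delta=\Lambda_\delta(h^\delta)$.

*The limit.* The type $\theta$ is bounded and $\mathcal H$ is finite. We can therefore let $\delta\to0$ along a sequence on which $h^\delta\to h$, $\lambda^\delta\to\lambda$, and, for each $x\in\mathcal H$, the conditional joint law of $\theta$ and the entry decision after $x$ converges weakly. By continuity, $h=\Psi(\lambda)$.

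The limit law at $x$ has entry probability $\lambda(x)$. It allows entry only when $\theta\le h(x)$, and staying out only when $\theta\ge h(x)$. Take its $\theta$-marginal as the primary's belief after $x$. Let the secondary enter if $\theta<h(x)$ and stay out if $\theta>h(x)$. If the belief has an atom at $h(x)$, let that type randomize as in the limit law. Otherwise break the tie arbitrarily.

The initial belief is $G$. Bayes' rule passes to the limit for every decision whose limiting conditional probability is positive. Hence, starting from any history, these beliefs and the secondary's strategy generate the entry probabilities $\lambda$. The primary's cutoff strategy is optimal against $\lambda$, and the secondary responds optimally to $h=\Psi(\lambda)$. Low-gain primaries always spread, so the equilibrium is regular. ∎
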